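\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Deterministic Bounds for Near-Optimal Planning in Smooth Incompressible non-FIFO Flow Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much work is needed to plan a near-minimum-time route through a time-dependent flow that may be much faster than the vehicle. The FIFO (first-in-first-out) property fails in such a flow, and the usual remedy is to search over both space and time. We show that the extra dimension can be avoided in obstacle-free incompressible flows that are bounded and have bounded, Lipschitz first derivatives. For a given departure time, our algorithm finds a route that uses at most $1+\eps$ times the nominal vehicle speed and arrives no later than the best route at nominal speed. In dimension $d$ it evaluates the flow $O(N)$ times, where $N=S\eps^{-d/2}$ and $S$ is the volume reachable at the higher speed at the optimal arrival time. For $d=2,3$ it takes $O(N\log N)$ arithmetic operations. The constants do not depend on the horizon. For general goal regions, the number of evaluations is optimal among deterministic algorithms, even for steady flows. If the departure time must also be chosen, the optimal deterministic number over a bounded horizon rises to $\Theta(\eps^{-(d+1)/2})$.
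\end{abstract}

\section{Introduction}

Shortest path algorithms owe their speed to a simple fact: once a location has been reached, later visits to it can be ignored. This fact fails for a glider in a strong tide or a balloon in the wind. The vehicle cannot stay where it is, so a late visit may be useful when an early one is not. Planners for such vehicles therefore commonly treat time as an additional coordinate. This multiplies the size of the search, and standard error estimates also deteriorate with the horizon because the flow can separate nearby trajectories exponentially fast.

Lee, Yoo, Anstee and Fitch~\cite{Lee} proposed to sample space alone and to keep time-dependent labels at the nodes of the resulting roadmap. They suggested that flows become FIFO in the limit of short edges. Their running time bound, however, is exponential in the number of edge transitions, and their case for asymptotic optimality rests on the theory of static roadmaps. Their proposal raises a basic question. Is planning in a strong, time-dependent flow inherently more expensive than one search of a spatial roadmap?

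In this paper, we answer this question for obstacle-free flows that are bounded and have bounded, Lipschitz first derivatives. We measure accuracy by a speed margin: the route may use $1+\eps$ times the nominal speed, and must be at least as fast as the optimal route at nominal speed. If the flow is incompressible and the departure time is given, the answer is no. A lattice roadmap of spacing proportional to $\sqrt\eps$ suffices, and the number of flow evaluations is linear in the number $N$ of nodes needed to fill the final reachable volume. In two and three dimensions the running time is $O(N\log N)$. The method is thus second-order accurate, with no smoothness assumption on the arrival time or the reachable set. Its constants depend on the bounds on the flow but not on the horizon. Compressible flows cost one further factor, which is linear in the horizon and independent of $\eps$.

We then show that no deterministic algorithm can use asymptotically fewer evaluations, even for steady flows, when the goal is the exterior of a ball. Finally, we consider a free departure time over a bounded horizon, and prove matching deterministic bounds of order $\eps^{-(d+1)/2}$. Choosing when to leave therefore costs a full dimension, whereas the time dependence of the flow does not.

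\subsection{Related work}

FIFO networks with piecewise linear travel times are analysed in~\cite{FHS}. Without FIFO and without waiting, the graph problem is NP-hard~\cite{Zeitz}. Our results use the geometry of flows and do not apply to arbitrary graphs.

Single-pass methods for continuous problems begin with Tsitsiklis~\cite{Tsitsiklis} and Sethian~\cite{Sethian}. They extend to anisotropic~\cite{SV} and time-dependent~\cite{Vladimirsky} problems in which the vehicle can always move in every direction. Mirebeau and Mouheb~\cite{MM} recently gave a quasi-linear method for non-causal discretisations of steady eikonal equations. Bornd\"orfer \emph{et al.}~\cite{BDW} bound the error of graph search in steady winds slower than the vehicle.

Strong unsteady currents are handled by level sets~\cite{Lolla} and by fields of extremals~\cite{Rhoads}. The classical guarantee for monotone grid schemes has order one half~\cite{CL}. Second-order time discretisations of reachable sets are known~\cite{Veliov}, as are ways of restricting computation to the boundary~\cite{AS,Rieger}. We know of no earlier method for this problem with a proved second-order guarantee at linear cost in the size of a spatial grid.

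We borrow several ideas. Projecting a net from a surrounding surface gives second-order approximations of convex bodies~\cite{Dudley,BI}, and the same exponent governs max-plus approximation~\cite{GMQ}. Leung and Zhao~\cite{LZ} track interfaces by storing closest points at grid nodes. Lemma~\ref{lem:steer} is a quantitative form of the interior sphere property~\cite{CF}. Volume growth of reachable sets is a standard tool for incompressible flows~\cite{CNS,BIN}. Our lower bounds hide small perturbations between queries, as in~\cite{CT}. What is new is an invariant that loses nothing from one stage to the next, together with its use to obtain tight bounds.

\section{Background and Problem Formulation}

\subsection{Time-dependent flow field}\label{sec:model}

Fix a dimension $d\ge2$, a nominal speed $V>0$ and a constant $M$. The flow $F:\R^d\times\R\to\R^d$ is continuously differentiable. Both $F$ and its first derivatives are bounded by $M$, and those derivatives are $M$-Lipschitz in $(x,t)$. We write $\nabla F$ for the spatial Jacobian. Let $D=\sup\max(0,-\dv F)$, so that $D=0$ for an incompressible flow.

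The vehicle starts at the origin, and there are no obstacles. The goal is a closed set $G$ with $\dist(0,G)\ge1/M$. A \emph{trajectory} is a Lipschitz path $x(t)$. Its \emph{control} is $\dot x-F(x,t)$, and its \emph{speed} is the essential supremum of the norm of the control. We write $B(c,r)$ for a closed ball.

A \emph{flow evaluation} returns $F$ and $\nabla F$ at one point $(x,t)$. We count real arithmetic operations, including square roots and rounding, at unit cost. We assume that the first point of a segment within a given distance of $G$, together with a nearest point of $G$, can be found in constant time. This holds if $G$ is a point, a ball or the exterior of a ball. Unless stated otherwise, all constants depend only on $d$, $M$ and $V$.

\subsection{Arrival and travel time}

Let $\mathcal R_v(t)$ be the set of positions at time $t$ of trajectories of speed at most $v$ that leave the origin at time $0$. It is compact and varies continuously with $t$. The optimal arrival time is
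\[
T^*(v)=\min\{t\ge0:\mathcal R_v(t)\cap G\ne\emptyset\}.
\]
We write $T^*=T^*(V)$. For other departure times, travel time means arrival time minus departure time.

\subsection{FIFO properties}

If $|F|\le V$, the vehicle can hold its position. Each point then enters $\mathcal R_V(t)$ at most once, which is the continuous counterpart of FIFO. In a strong flow this fails, however finely space is sampled.

\begin{example}[Uniform tide]\label{ex:tide}
Let $F=(U\cos t)e_1$ with $U>V$. Then $\mathcal R_V(t)=B((U\sin t)e_1,Vt)$. Points near the origin enter this set on the order of $U/V$ times. A goal $\ell e_1$ with $\ell>0$ is first reached when $U\sin t+Vt=\ell$. The left side has local maxima, so $T^*$ can jump as $V$ varies.
\end{example}

Incompressibility restores FIFO on average. The next statement motivates our algorithm, whose analysis uses a discrete analogue.

\begin{proposition}[FIFO on average]\label{prop:fifo}
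Suppose that $\dv F=0$ and $|F|\le U$, where $U\ge V$. Let $E(x)$ be the number of times that $x$ enters $\mathcal R_V(t)$ during $(0,T)$, disregarding null sets of times. Then
\[
\int E(x)\,dx\le\tfrac12(1+U/V)\vol\mathcal R_V(T).
\]
\end{proposition}
\begin{proof}
Let $\chi(x,t)$ be the indicator of $\mathcal R_V(t)$, and let $\mu=\partial_t\chi+\dv(F\chi)$ as a distribution. For each constant vector $a$ with $|a|\le V$, the function $\chi$ is nondecreasing along the volume-preserving flow of $F+a$. Hence $\mu+a\cdot\nabla\chi\ge0$. It follows that $\mu$ and $\nabla\chi$ are measures with $V|\nabla\chi|\le\mu$.

Integration in $x$ shows that $\mu$ has mass at most $\vol\mathcal R_V(T)$. It also shows that $F\cdot\nabla\chi=\theta\mu$ with $\int\theta\,d\mu=0$, where $|\theta|\le\kappa:=U/V$. Now $\partial_t\chi=(1-\theta)\mu$, and convexity gives
\[
(1-\theta)_+\le(1+\kappa)(\kappa-\theta)/(2\kappa).
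\]
Integrate against $\mu$. By slicing of functions of bounded variation~\cite[Sec.~3.11]{AFP}, the mass of $(\partial_t\chi)_+$ is $\int E$.
\end{proof}

\subsection{Problem formulation}

Because of the jumps in Example~\ref{ex:tide}, we place the tolerance $\eps\in(0,1]$ on the speed. Corollary~\ref{cor:ao} converts it into an error in time.

\begin{problem}[Given departure time]\label{prob:fixed}
Suppose that $T^*<\infty$. Find a trajectory of speed at most $(1+\eps)V$ that leaves the origin at time $0$ and reaches $G$ by time $T^*$.
\end{problem}

\begin{problem}[Free departure time]\label{prob:free}
Given $H$, suppose that the least travel time at speed $V$, over departures in $[0,H]$, is at most $H$. Find a departure in $[0,H]$ and a trajectory to $G$ of speed at most $(1+\eps)V$ whose travel time is no greater.
\end{problem}

A solution reports its departure and arrival times. Ours also lists waypoints and headings, from which the proofs below construct the connecting legs explicitly. For Problem~\ref{prob:fixed} we define
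\begin{equation}\label{eq:N}
S=\sup_{0\le t\le T^*}\vol\mathcal R_{(1+\eps)V}(t),\qquad N=S\eps^{-d/2}.
\end{equation}
In an incompressible flow the supremum is attained at $T^*$, because drifting preserves volume.

\section{Closest-Point Representation}

We represent the reachable set at each integer time $k$ by a finite set $P_k$ of reachable points. Roadmap nodes just outside this set determine which points are advanced, and in which directions.

\subsection{Units and drift}

Measure time in units of a small constant $\Delta$ and length in units of $V\Delta$. The nominal speed becomes $1$, and $|F|\le U:=M/V$. Choose $\Delta$ so that $\|\nabla F\|\le0.01$, $\nabla F$ is $0.01$-Lipschitz in $x$, and $\dist(0,G)>U+1$. In particular, $T^*>1$. Rescaling changes $S$ by a constant factor and leaves $DT^*$ unchanged. We use these units until the end of Sec.~\ref{sec:free}.

Let $R_k(t)$ be the compact set reachable at time $t$, at speed at most $1$, from $P_k$ at time $k$. Let $\Phi_k$ be the map that drifts with the flow from time $k$ to time $k+1$, and let $\Psi_k$ be its inverse. Drift maps over at most unit time, and their inverses, are $e^{0.01}$-Lipschitz. Writing a trajectory in drifting coordinates therefore shows that, for travel from $(x,k)$ to $(c,k+1)$ at speed at most $1$,
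\begin{equation}\label{eq:drift}
\begin{aligned}
|\Psi_k(c)-x|&\le0.99 &&\text{is sufficient,}\\
|\Psi_k(c)-x|&\le1.011 &&\text{is necessary.}
\end{aligned}
\end{equation}
We will also use \emph{linear correction}. The endpoint of a trajectory of duration between $1$ and $2$ can be moved by a vector $e$ by adding a linear ramp. This raises the speed by at most $2|e|$.

\subsection{Extremals and shots}

An \emph{extremal} is a solution, with $p\ne0$, of
\begin{equation}\label{eq:ext}
\dot\xi=F(\xi,t)+n,\qquad \dot p=-A^{\mathsf T}p,
\end{equation}
where $n=p/|p|$ and $A(t)=\nabla F(\xi(t),t)$. We use Pontryagin's maximum principle in two standard forms~\cite[Ch.~12]{ASa}. A trajectory of speed at most $1$ is an extremal if it ends on the boundary of the set reachable from its initial point. It is also an extremal if it reaches its endpoint in minimum time.

Let $h$ be the reciprocal of an integer, with $h$ a sufficiently small constant multiple of $\sqrt\eps$. A \emph{shot} from a point $x_0$ with unit heading $p_0$ is the following discretisation of~\eqref{eq:ext} on $[k,k+2]$. With $t_i=k+ih$ and $n_i=p_i/|p_i|$, set
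\begin{align*}
m_i&=x_i+\tfrac h2\big(F(x_i,t_i)+n_i\big),\\
x_{i+1}&=x_i+h\big(F(m_i,t_i+\tfrac h2)+n_i\big),\\
p_{i+1}&=p_i-h\nabla F(x_i,t_i)^{\mathsf T}p_i.
\end{align*}
Let $y(t)$ interpolate the $x_i$ linearly, and let $\nu(t)=n_i$ on the $i$th step. At a time $t_i$, either adjacent heading may be used. A shot costs $O(1/h)$ evaluations and operations.

\subsection{Roadmap}

Put $r=1/10$ and $\rho=r/2$. The roadmap is the lattice $h\mathbb Z^d$. A node $z$ is a \emph{shell node} at stage $k$ if
\[
|\dist(z,P_k)-\rho|\le\sqrt d\,h.
\]
It selects a nearest point $x(z)\in P_k$ and the heading $n(z)=(z-x(z))/|z-x(z)|$.

The interior of the reachable set is recorded on the \emph{coarse} lattice $g\mathbb Z^d$, where $g=1/(500d)$. The \emph{cell} of a coarse node is the cube of side $g$ centred at it. All points of the cell are within $0.001$ of the node. Let $\hat\Psi_k$ be the Euler approximation of $\Psi_k$ with step $h$. Its error is at most $0.001$ for small $h$.

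\section{Roadmap Search for Non-FIFO Flows}

The search is given in Alg.~\ref{alg}, with constants $C_2$ and $C_4$ that are fixed in Sec.~\ref{sec:analysis}. A shot \emph{passes the goal test} at time $t\in[k+1,k+2]$ if
\begin{equation}\label{eq:test}
B\big(y(t)-\rho\nu(t),\ \rho+C_4h^2\big)\cap G\ne\emptyset.
\end{equation}
The centre of this ball moves along a segment during each step. The earliest such time is therefore found in $O(1/h)$ operations.

\begin{algorithm}[t]
\caption{Closest-point roadmap search}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} Flow $F$, goal $G$, spacing $h$
\State \textbf{Outputs:} Arrival time and route
\State $P_0\gets\{0\}$, $Q_0\gets\{0\}$
\For{$k=0,1,2,\dots$}
  \ForAll{shell nodes $z$}
    \State compute the shot from $x(z)$ with heading $n(z)$
  \EndFor
  \If{some shot passes the goal test}
    \State \Return the earliest such time and its route
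  \EndIf
  \State $Q_{k+1}\gets\{q\in g\mathbb Z^d:\dist(\hat\Psi_k(q),P_k)\le0.95\}$
  \State $P_{k+1}\gets Q_{k+1}$
  \ForAll{shots $(y,\nu)$}
    \State add $y(k+1)+C_2h^2\nu(k+1)$ to $P_{k+1}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Intuitively, selection displaces a useful point by $O(h)$ sideways but by only $O(h^2)$ backwards. A sideways displacement costs speed only to second order, so the small forward push in the last line pays for both. The sets $Q_k$ are never rebuilt. We update them near their boundaries, as described in the proof of Theorem~\ref{thm:time}.

\section{Analysis}\label{sec:analysis}

For the analysis, we regard $P_k$ and $Q_k$ as defined for every $k$, ignoring the return statement.

\begin{lemma}[Steering near an extremal]\label{lem:steer}
Let $\xi$ be an extremal on $[a,b]$, where $1\le b-a\le2$.
\begin{enumerate}
\item[(a)] From every point of $B(\xi(a)+rn(a),r)$ at time $a$, the point $\xi(b)$ is reachable at time $b$ at speed at most $1$. From the interior of this ball the speed can be taken below $1$.
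\item[(b)] Suppose that $|\eta|\le0.4$, $\sigma\ge0$ and $n(b)\cdot\eta\le-5|\eta|^2+\sigma$. Then $\xi(b)+\eta$ is reachable from $\xi(a)$ over $[a,b]$ at speed at most $1+2\sigma$. In particular, all of $B(\xi(b)-rn(b),r)$ is reachable at speed at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We join $\xi(a)+\eta_a$ to $\xi(b)+\eta_b$, where $s=|\eta_a|+|\eta_b|\le0.4$. Write a vector $v$ as $\alpha n(a)+w$ with $w\perp n(a)$, and put
\[
u_v(t)=\alpha n(t)+w-(n(t)\cdot w)\,n(t).
\]
Since $|\dot n|\le0.01$, we have $|u_v-v|\le0.03|v|$. Solve $\dot\eta=A\eta+u_v$ with $\eta(a)=\eta_a$. The transition matrices of this equation are within $0.03$ of the identity. Hence $\eta(b)$ is an affine function of $v$ whose linear part, divided by $b-a$, is within $0.07$ of the identity. We can thus choose $v$ so that $\eta(b)=\eta_b$, and then $|v|\le1.2s$ and $|\eta(t)|\le4s$.

The identity $\frac{d}{dt}(p\cdot\eta)=\alpha|p|$ gives
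\[
\alpha=\beta_b\,n(b)\cdot\eta_b-\beta_a\,n(a)\cdot\eta_a,
\]
where $\beta_t=|p(t)|/\int_a^b|p|$ lies in $[0.4,2]$. The control of $\xi+\eta$ differs from $n+u_v$ by a Taylor remainder of norm at most $0.005|\eta|^2$. Since $|\alpha|\le1/2$, the speed is at most
\[
\sqrt{(1+\alpha)^2+|w|^2}+0.08s^2\le1+\alpha+2s^2.
\]
For (a), take $\eta_b=0$. Membership in the ball means $n(a)\cdot\eta_a\ge5|\eta_a|^2$, with strict inequality in the interior. For (b), take $\eta_a=0$.
\end{proof}

\begin{lemma}[Accuracy of shots]\label{lem:shot}
A shot from $x_0$ stays within $O(h^2)$ of a trajectory of speed $1$ from $x_0$. Let $\xi$ be an extremal with $|p(k)|=1$ and $|x_0-\xi(k)|+|p_0-p(k)|=O(h)$. Then, on $[k,k+2]$,
\begin{gather*}
|y-\xi|+|\nu-n|=O(h),\\
p\cdot(y-\xi)=p(k)\cdot(x_0-\xi(k))+O(h^2).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\dot\zeta=F(\zeta,t)+\nu(t)$ with $\zeta(k)=x_0$. The heading is constant on each step, and $F$ has Lipschitz derivatives. The midpoint rule therefore has local error $O(h^3)$, and linear interpolation has error $O(h^2)$. Hence $|y-\zeta|=O(h^2)$.

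Up to $O(h^2)$ per step, the shot is Euler's method for~\eqref{eq:ext}. That system is Lipschitz for $1/2\le|p|\le2$, a range that neither costate leaves. The discrete Gronwall inequality gives the first estimate. Finally,
\begin{align*}
\tfrac{d}{dt}\,p\cdot(\zeta-\xi)={}&p\cdot\big(F(\zeta,t)-F(\xi,t)-A(\zeta-\xi)\big)\\
&-\tfrac12|p|\,|\nu-n|^2,
\end{align*}
and both terms are $O(h^2)$.
\end{proof}

\begin{lemma}[Boundary coverage]\label{lem:cover}
There is a constant $C_1$ with the following property. Let $t\in[k+1,k+2]$ and $w\in\partial R_k(t)$. Then there are a unit vector $n$ with $B(w-rn,r)\subseteq R_k(t)$ and a shot of stage $k$ such that
\[
|y(t)-w|+|\nu(t)-n|\le C_1h,\quad n\cdot(w-y(t))\le C_1h^2.
\]
\end{lemma}
\begin{proof}
By the maximum principle, an extremal $\xi$ joins some $x^*\in P_k$ to $w$. Let $n^*$ and $n$ be its initial and final headings. Lemma~\ref{lem:steer}(b) gives the stated ball.

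No point of $P_k$ is interior to $B(x^*+rn^*,r)$. Otherwise Lemma~\ref{lem:steer}(a) and linear correction would make $w$ interior to $R_k(t)$. Hence $\dist(x^*+\rho n^*,P_k)=\rho$. A nearest roadmap node $z=x^*+\rho n^*+e$ has $|e|\le\sqrt d\,h/2$, and so is a shell node.

Put $\eta=x(z)-x^*$. The choice of $x(z)$ and the empty ball give, respectively,
\[
|\eta|^2\le2\rho\,n^*\cdot\eta+2e\cdot\eta,\qquad 4\rho\,n^*\cdot\eta\le|\eta|^2.
\]
Together these imply $|\eta|\le4|e|$, and so $n(z)=n^*+O(h)$. The first inequality also gives
\[
2\rho\,n^*\cdot\eta\ge|\eta|^2-2|e||\eta|\ge-|e|^2.
\]
Apply Lemma~\ref{lem:shot} to the shot of $z$ and to $\xi$, extended to $[k,k+2]$.
\end{proof}

We now fix $C_2=2C_1+80C_1^2$. Part (c) of the next lemma has the same radius in its hypothesis and its conclusion. This is why errors do not accumulate.

\begin{lemma}[One stage]\label{lem:stage}
There is a constant $C_3$ such that the following hold for $R=R_k(k+1)$.
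\begin{enumerate}
\item[(a)] Every point of $P_{k+1}$ is within $C_3h^2$ of $R$. The cells of $Q_{k+1}$ lie in $R$.
\item[(b)] Every point of $R$ is within $r$ of $Q_{k+1}$.
\item[(c)] Every closed ball of radius $r$ that meets $R$ also meets $P_{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For points produced by shots, use the first statement of Lemma~\ref{lem:shot}. A point $c$ in a cell of $Q_{k+1}$ has $\dist(\Psi_k(c),P_k)\le0.953$, so~\eqref{eq:drift} applies.

(b) Let $c\in R$ be reached from $x\in P_k$. By~\eqref{eq:drift}, the segment from $x$ to $\Psi_k(c)$ contains a point $u$ with $|u-x|\le0.94$ and $|u-\Psi_k(c)|\le0.071$. Let $q$ be a coarse node nearest to $\Phi_k(u)$. Then $|\hat\Psi_k(q)-u|\le0.003$, so $q\in Q_{k+1}$. Moreover, $|q-c|\le0.001+1.011\cdot0.071<r$.

(c) Let $c$ be the centre of the ball. By (b) we may assume that $c\notin R$. Apply Lemma~\ref{lem:cover} to a point $w\in R$ nearest to $c$. This is also the point of $B(w-rn,r)$ nearest to $c$, so $c=w+\delta n$ with $0<\delta\le r$.

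The shot adds a point $w+\eta$ to $P_{k+1}$. For small $h$ we have $|\eta|\le2C_1h$ and
\[
n\cdot\eta\ge(C_2/2-C_1)h^2=40C_1^2h^2\ge|\eta|^2/r.
\]
If $\delta\ge r/2$, then
\[
|w+\eta-c|^2=\delta^2-2\delta\,n\cdot\eta+|\eta|^2\le\delta^2.
\]
Otherwise $|w+\eta-c|\le r/2+2C_1h\le r$.
\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Under the assumptions of Sec.~\ref{sec:model}, Alg.~\ref{alg} solves Problem~\ref{prob:fixed}. Its last stage $K$ satisfies $K+1\le T^*$.
\end{theorem}
\begin{proof}
\emph{Speed.} By Lemma~\ref{lem:stage}(a) and linear correction, each point of $P_{k+1}$ is reached from $P_k$ at speed $1+O(h^2)$. A concatenation of such legs obeys the same bound, whatever their number.

For the last leg, suppose that $y(t)+m\in G$ lies in the ball~\eqref{eq:test}. Then $\nu\cdot m\le-10|m|^2+O(h^2)$. Let $\xi$ be the extremal with the same initial data as the shot, and put $\eta=y(t)+m-\xi(t)$. Lemma~\ref{lem:shot} gives $|\eta|\le|m|+O(h)\le0.4$ and
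\begin{align*}
n\cdot\eta&\le-10|m|^2+O(h)|m|+O(h^2)\\
&\le-5|\eta|^2+O(h^2).
\end{align*}
By Lemma~\ref{lem:steer}(b), this goal point is reached at time $t$ at speed $1+O(h^2)$. Our choice of $h$ makes all these speeds at most $1+\eps$.

\emph{Tracking the optimum.} Let $\gamma$ be an optimal trajectory. It is an extremal, with heading $n(t)$. We claim that $P_k$ meets $B_k=B(\gamma(k)+rn(k),r)$ for every integer $k\le T^*$. This is clear for $k=0$. If it holds for $k$, then Lemma~\ref{lem:steer}(a) gives
\begin{equation}\label{eq:track}
\gamma(t)\in R_k(t)\quad\text{for }k+1\le t\le\min(k+2,T^*).
\end{equation}
Since $\gamma(k+1)\in B_{k+1}$, Lemma~\ref{lem:stage}(c) proves the claim for $k+1$.

\emph{Detecting the goal.} For $w$ and the shot in Lemma~\ref{lem:cover}, we have $\nu\cdot(w-y)\le(C_1+C_1^2)h^2$. Hence $|w-y+\rho\nu|\le\rho+O(h^2)$. Fix $C_4$ so large that this shot passes the goal test whenever $\dist(w,G)\le2C_3h^2$.

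Suppose that no shot passes at any time $t\le T^*$. Put $\delta_k(t)=\dist(G,R_k(t))$ on the interval in~\eqref{eq:track}. A positive value of $\delta_k$ is attained at a boundary point of $R_k(t)$, so it must exceed $2C_3h^2$. By continuity, $\delta_k(k+1)>0$ therefore implies that $\delta_k>2C_3h^2$ on the whole interval.

We have $\delta_0(1)>0$ because $T^*>1$. By Lemma~\ref{lem:stage}(a) and Gronwall's inequality, every point of $R_{k+1}(k+2)$ is within $2C_3h^2$ of $R_k(k+2)$. Positivity thus passes from each stage to the next. For $k=\lfloor T^*\rfloor-1$ we obtain $\delta_k(T^*)>0$, which contradicts~\eqref{eq:track}.

Some shot therefore passes by time $T^*$. The stages test consecutive time intervals, so the returned time lies in $[K+1,T^*]$.
\end{proof}

It remains to bound the work. We first count shell nodes locally, and then count the places where work is done.

\begin{lemma}[Shell size]\label{lem:shell}
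At each stage, a unit cube contains $O(h^{1-d})$ shell nodes and $O(h^{1-d})$ points of $P_k$.
\end{lemma}
\begin{proof}
Assign to each shell node $z$ a signed coordinate vector $e$ with $e\cdot n(z)\ge1/\sqrt d$. Let $L=|z-x(z)|$, so that $L\ge\rho/2$. For $0\le\ell\le\rho/(2\sqrt d)$,
\[
|z-\ell e-x(z)|^2\le L^2-2L\ell/\sqrt d+\ell^2\le L^2-L\ell/\sqrt d.
\]
Thus $\dist(z-\ell e,P_k)\le L-\ell/(2\sqrt d)$. If also $\ell>4dh$, then $z-\ell e$ is not a shell node. Each lattice line parallel to $e$ therefore has $O(1)$ nodes assigned to $e$ per unit length. There are $O(h^{1-d})$ such lines through the cube.

A point of $P_k$ is either a coarse node or comes from a shell node of the previous stage within distance $U+2$. This gives the second bound.
\end{proof}

A \emph{frontier node} at stage $k$ is a coarse node outside $Q_k$ with a lattice neighbour in $Q_k$. Let $f_k\ge1$ be the number of frontier nodes.

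\begin{lemma}[Total frontier size]\label{lem:frontier}
We have $\sum_{k=0}^Kf_k=O((1+DT^*)S)$.
\end{lemma}
\begin{proof}
Let $w$ lie in the cell of a node of $Q_k$ or of a frontier node. Then $\dist(w,Q_k)\le0.002$. If $\Phi_k(w)$ lies in the cell of $q$, then $|\hat\Psi_k(q)-w|\le0.003$, so $q\in Q_{k+1}$. The Jacobian determinant of $\Phi_k$ is at least $e^{-D}$. Comparing volumes gives
\[
|Q_k|+f_k\le e^D|Q_{k+1}|.
\]
Summing over $k$, we obtain
\[
\sum_{k=0}^Kf_k\le|Q_{K+1}|+(e^D-1)\sum_{k=1}^{K+1}|Q_k|.
\]
By Lemma~\ref{lem:stage}(a) and the speed bound in Theorem~\ref{thm:correct}, the cells of $Q_k$ lie in $\mathcal R_{1+\eps}(k)$ for $k\ge1$. Hence $|Q_k|\le S/g^d$ for $1\le k\le K+1$. Finally, $K+1\le T^*$, and $e^D-1=O(D)$ because $D\le d/100$.
\end{proof}

\begin{theorem}[Time complexity]\label{thm:time}
Under the assumptions of Sec.~\ref{sec:model}, and with $N$ as in~\eqref{eq:N}, Problem~\ref{prob:fixed} can be solved with $O((1+DT^*)N)$ flow evaluations. For $d\in\{2,3\}$, the number of operations is larger by at most a logarithmic factor. For incompressible flows the bounds are $O(N)$ and $O(N\log(N+2))$.
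\end{theorem}
\begin{proof}
\emph{Locality.} Call a point \emph{active} at stage $k$ if it is within $U+3$ of a frontier node. Let $u$ be inactive. The coarse nodes in $B(u,U+3)$ form a connected subgraph of the lattice with no frontier node. So either all of them are in $Q_k$, or none is.

In the first case, $\dist(u,P_k)\le0.001$ and $\dist(\hat\Psi_k(u),P_k)\le0.001$. In the second case, $\dist(u,P_k)>U+2$, because every point of $P_k$ is within $1$ of $Q_k$ by Lemma~\ref{lem:stage}(a,b). In both cases $u$ is not a shell node. If $u$ is a coarse node, it belongs to $Q_{k+1}$ exactly when it belongs to $Q_k$.

Stage $k$ therefore needs only the $O(f_k)$ unit lattice cubes that contain active points. We keep $Q_k$ in a balanced search tree and group the other points by cube. The next frontier is found among the old frontier nodes, the changed nodes and their neighbours.

\emph{Evaluations.} Each active cube requires $O(h^{1-d})$ shots by Lemma~\ref{lem:shell}, and $O(1)$ values of $\hat\Psi_k$. These take $O(h^{-d})$ evaluations and operations. Lemma~\ref{lem:frontier} gives the first bound.

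\emph{Nearest points.} Only the $m=O(h^{1-d})$ points of $P_k$ within distance $1$ of a cube matter for its shell nodes. On a two-dimensional lattice plane, the squared distances to these points define a planar power diagram. It can be built in $O(m\log m)$ operations~\cite{Aurenhammer}, and then supports point location in $O(\log m)$ operations~\cite{Kirkpatrick}. The cube has $O(h^{2-d})$ parallel lattice planes with $O(h^{-2})$ nodes each. The total per cube is
\[
O\big((h^{3-2d}+h^{-d})\log(1/h)\big),
\]
which is $O(h^{-d}\log(1/h))$ for $d\le3$. The $O(1)$ coarse nodes in the cube are tested by scanning nearby points.

\emph{Route recovery.} Store a parent for every point that is explicitly computed, and record the stages at which each coarse node changes membership. The parent of an inactive node $q$ is a coarse node nearest to $\hat\Psi_k(q)$, and is computed when needed. Backtracking takes $K+1\le\sum f_k$ steps, which is within the stated bounds.
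\end{proof}

\begin{corollary}[Asymptotic optimality]\label{cor:ao}
Fix $F$ and $G$, and run Alg.~\ref{alg} with nominal speed $v/(1+\eps)$. Any route it returns has speed at most $v$. Among speeds with $T^*(v)<\infty$, its arrival time converges to $T^*(v)$ as $\eps\to0$ for all but countably many $v$. For almost every such $v$ the error is $O(h^2)$, with a constant that depends on the instance.
\end{corollary}
\begin{proof}
The arrival time lies between $T^*(v)$ and $T^*(v/(1+\eps))$. The function $T^*(\cdot)$ is monotone. Where it is finite, it is therefore continuous off a countable set and differentiable almost everywhere.
\end{proof}

\section{Optimal Planning Over Departure Times}\label{sec:free}

We next solve Problem~\ref{prob:free} by running the search from a grid of departure times. A spacing of order $\sqrt\eps$ is enough. In this section the constants also depend on $H$.

\begin{theorem}[Free departure time]\label{thm:free}
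Under the assumptions of Sec.~\ref{sec:model}, Problem~\ref{prob:free} can be solved with $O_H(\eps^{-(d+1)/2})$ flow evaluations. For $d\in\{2,3\}$, the number of operations is larger by at most a logarithmic factor.
\end{theorem}
\begin{proof}
An optimal route $\gamma$, on an interval $[t_0,t_1]$, exists by compactness. It is an extremal, with data $p$, $n$ and $A$. Put $f(t)=\partial_tF(\gamma(t),t)$ and
\[
\eta(t)=\frac{p(t)}{|p(t)|^2}\int_{t_0}^t|p|\,(\alpha+n\cdot f),
\]
where the constant $\alpha$ is chosen so that $\eta(t_1)=0$. Both $\eta$ and $\dot\eta$ are $O_H(1)$. Differentiating $p\cdot\eta$ gives $n\cdot(\dot\eta-A\eta-f)=\alpha$.

Consider the trajectory that is at $\gamma(t)+\delta\eta(t)$ at time $t+\delta$. It has the same endpoints and travel time as $\gamma$. Its control is
\[
n+\delta(\dot\eta-A\eta-f)+O_H(\delta^2),
\]
so its speed is at most $1+\alpha\delta+O_H(\delta^2)$.

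Take a grid in $[0,H]$ that contains both endpoints and has spacing at most $c_H\sqrt\eps$. One of the grid points enclosing $t_0$ has an offset $\delta$ with $\alpha\delta\le0$. For small $c_H$, the optimal travel time is attainable from that point at speed $1+\eps/3$.

Run Alg.~\ref{alg} from every grid point, with nominal speed $1+\eps/3$ and tolerance $\eps/3$. Stop each run once it has tested all travel times up to $H$, and return the best route found. Its speed is at most $(1+\eps/3)^2\le1+\eps$. Each run has $O_H(1)$ stages, with $O_H(1)$ active cubes per stage. The bounds follow from the costs per cube in Theorem~\ref{thm:time}.
\end{proof}

\section{Worst-Case Examples}

We give two examples that match the upper bounds. In both, $V=M=1$ and the algorithm is run on still water. If it makes too few evaluations, we place small eddies that it cannot see.

\subsection{Given departure time}

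\begin{theorem}[Lower bound for steady flows]\label{thm:lb}
Let $T\ge1$ and $G=\{x:|x|\ge T\}$, and let $\eps$ be below a constant that depends on $d$. Suppose that a deterministic algorithm solves Problem~\ref{prob:fixed} for all steady incompressible flows allowed by Sec.~\ref{sec:model}. Then it makes $\Omega(T^d\eps^{-d/2})=\Omega(N)$ evaluations on $F\equiv0$.
\end{theorem}
\begin{proof}
Suppose that it makes $q$ evaluations on $F\equiv0$. The arrival time it reports is at least $T/(1+\eps)$. Let $\delta=C\sqrt\eps\le1/8$, with $C$ chosen below.

Choose a ray from the origin uniformly at random. Centre at least $T/(8\delta)$ disjoint open balls of radius $\delta$ on it, within the region $T/2\le|x|\le T$. A given evaluation point lies in at most one ball, and does so with probability $O((\delta/T)^{d-1})$. If $q\le c(T/\delta)^d$ for a small constant $c$, then some ray has at least $T/(16\delta)$ balls that contain no evaluation point. Take this ray as the first coordinate axis.

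Fix a smooth function $\phi\ge0$ with $\phi(0)>0$ that vanishes on $[1/2,\infty)$. Put $\psi(x)=x_2\phi(|x|^2)$ and
\[
b=(\partial_2\psi,-\partial_1\psi,0,\dots,0).
\]
This field is incompressible, is supported inside the unit ball, and equals $\phi(x_1^2)e_1$ on the axis. In each unobserved ball, with centre $o$, set
\[
F(x)=c'\delta^2\,b((x-o)/\delta),
\]
and set $F=0$ elsewhere. For a small constant $c'$, this flow satisfies the assumptions.

A vehicle with constant control $e_1$ stays on the axis and saves time $\Omega(\delta^3)$ in each of these balls. It saves $\Omega(\delta^2T)$ in total. For large $C$ this gives $T^*<(1-\eps)T<T/(1+\eps)$. The algorithm receives the same answers as before and reports the same time, so it fails. Hence $q>c(T/\delta)^d$. For $F\equiv0$ we have $S=\Theta(T^d)$.
\end{proof}

\subsection{Free departure time}

\begin{theorem}[Lower bound for free departure]\label{thm:lb2}
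Let $H=1$ and $G=\{x:|x|\ge1\}$, and let $\eps$ be below a constant that depends on $d$. Suppose that a deterministic algorithm solves Problem~\ref{prob:free} for all incompressible flows allowed by Sec.~\ref{sec:model}. Then it makes $\Omega(\eps^{-(d+1)/2})$ evaluations on $F\equiv0$.
\end{theorem}
\begin{proof}
Repeat the construction with $T=1$, and choose in addition an independent uniform $t_0\in[0,1]$. Multiply the eddy centred at $o$ by $\theta((t-t_0-|o|)/\delta)$. Here $\theta$ is a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. The flow remains incompressible, and satisfies the assumptions for small $c'$.

An evaluation now meets one of the space-time supports with probability $O(\delta^d)$. If $q\le c\delta^{-(d+1)}$, then some ray and some $t_0$ leave at least $1/(16\delta)$ eddies unobserved. Keep only these eddies.

A vehicle that departs at $t_0$ with control $e_1$ is never more than $O(\delta^2)$ ahead of its still-water schedule. It therefore crosses each eddy while the cutoff equals $1$, and saves time $\Omega(\delta^2)$ in total. The contradiction follows as before.
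\end{proof}

\section{Conclusion and Future Work}

We have shown that, in smooth incompressible flows without obstacles, the loss of FIFO does not raise the order of the deterministic worst-case cost of planning from a given departure time. A spatial roadmap gives a second-order guarantee with a linear number of flow evaluations, uniformly in the horizon, and no deterministic method does better for general goal regions. Over a bounded horizon, optimising the departure time costs a further factor of order $\eps^{-1/2}$.

Our constants are large and grow with the ratio of current to vehicle speed, and we have not tested the algorithm numerically. Coastlines are an important next step, because optimal routes that touch an obstacle no longer satisfy~\eqref{eq:ext}. It would also be useful to find the optimal cost for rougher or smoother flows, and for randomised algorithms.

\end{document}
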